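\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\eps{\varepsilon}
\def\bE{\mathbb E}\def\bP{\mathbb P}\def\bR{\mathbb R}\def\one{\mathbf 1}
\def\sG{\mathsf G}\def\sB{\mathsf B}\def\sA{\mathsf A}

\begin{document}
\title{Grid, basket, or anchor: the long-run cost\\ of pegging many currencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ central banks want to keep all their bilateral exchange rates within a given band. They can impose the bilateral limits directly, as a parity grid, or they can peg each currency to a basket or to an anchor currency. We compare the minimal joint costs of these designs in a multi-currency version of the price impact model of Neuman, Schied, Weng, and Xue (2020). We assume independent shocks, constant trends, identical volatility and impact parameters, and a vanishing discount rate. The unit is the cost that volatility causes for a single peg. In this unit, the design-dependent part of the cost lies between $N-2$ and $N$ for the equally weighted basket, and no fixed basket goes below $N-2$. As $N\to\infty$, it equals $N-(\kappa_G+o(1))N^{2/3}$ for the grid and $N+(\kappa_A+o(1))N^{2/3}$ for the anchor. We show that both constants are strictly positive and express them through survival exponents of Poisson systems of three-dimensional Brownian motions.
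\end{abstract}

\noindent\textbf{Key words.} Multilateral target zone, parity grid, currency basket, price impact, state constraint, principal eigenvalue, Wiener sausage

\noindent\textbf{MSC subject classifications.} 93E20, 35P15, 60J65, 91G80

\section{Introduction}

The European Exchange Rate Mechanism (ERM) of 1979 was built on a \emph{parity grid}: every pair of participating currencies had its own central rate and its own margins. Alongside the grid, each currency was monitored against a \emph{basket}, the ECU; see \cite{BoE}. The successor system, ERM II, uses a third design, in which all members peg to one \emph{anchor} currency, the euro. Each design can be calibrated so that no bilateral rate strays from its central value by more than a prescribed amount. The grid imposes this requirement and nothing else, so it cannot cost more to defend than the other two. It is less clear whether the difference matters.

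The purpose of this note is to determine the size of that difference. We start from the model of Neuman, Schied, Weng, and Xue \cite{NSWX}, in which one central bank confines one exchange rate to a band by trading with permanent price impact, and pays for inventory and slippage. We take $N$ currencies of this type, with independent shocks, constant trends, and otherwise identical parameters. The banks cooperate, and we consider their joint cost per unit of time as the planning horizon becomes long.

To first order in $N$, the grid, the equally weighted basket, and the anchor all cost as much as $N$ separate pegs, apart from terms that do not depend on the design. Our main result concerns the next order. A basket with fixed weights never saves more than the cost of two pegs. The grid saves $(\kappa_G+o(1))N^{2/3}$ pegs, where $1/2<\kappa_G<12/5$. An anchor costs $(\kappa_A+o(1))N^{2/3}$ additional pegs, where $1/25<\kappa_A\le3$, even though the bank of the anchor currency takes part in the defense. To prove this, we reduce the control problem to the principal Dirichlet eigenvalue of a polytope. For the grid, this polytope is the projection of the $N$-cube along its main diagonal. The second-order term of the eigenvalue is produced by the few strongest and weakest currencies, which we approximate by two Poisson systems of three-dimensional Bessel processes. We also obtain bounds for finite $N$. They show, for instance, that for $N=8$ the grid is strictly cheaper than every basket.

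Multilateral target zones have been studied in economics by Flandreau \cite{Flandreau} and Serrat \cite{Serrat}, who extend Krugman's model \cite{Krugman} and describe exchange rates under prescribed intervention rules. Here the interventions are optimized and the designs are ranked by cost. For one rate, the long-run problem is the Markovian pursuit problem of Lifshits and Setterqvist \cite{LS}, and the optimally controlled rate is Knight's taboo process \cite{Knight}. The link between quadratic control costs and principal eigenvalues is classical, see Holland \cite{Holland} and Lasry and Lions \cite{LL}, and we claim no novelty for that step. Our contribution is the behavior of the eigenvalues in high dimension. Related eigenvalues have been computed for truncated Weyl chambers \cite{KS}, where the eigenfunctions are determinants, and estimated for complements of high-dimensional orthants \cite{HR}. We know of no earlier second-order result for the polytopes considered here. Our limiting particle system is the dynamic Boolean model of \cite{BMW}, and our survival events are variants of the non-detection event of Peres, Sinclair, Sousi, and Stauffer \cite{PSSS}. The proofs also borrow Barta's inequality \cite{Barta}, the IMS localization formula \cite{CFKS}, and the logarithmic Sobolev inequality of Bakry and \'Emery \cite{BE}.

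\section{Model setup and main result}

Let $N\ge2$, and let $X_i(t)$ be the logarithmic deviation of currency $i$ from its central rate in some common unit of account. The bilateral rates are the differences $X_i-X_j$. Each currency follows the dynamics of \cite{NSWX} with a constant trend:
\begin{equation}\label{dynamics}
X_i(t)=x_i+\sigma B_i(t)+b_it+\gamma\int_0^tu_i(r)\,dr,\qquad i=1,\dots,N.
\end{equation}
Here $B_1,\dots,B_N$ are independent standard Brownian motions, $\sigma,\gamma>0$, $b_i\in\bR$, and $u_i$ is the trading speed of bank $i$.

Fix $L>0$. For a vector $w$ of nonnegative weights with sum one, the parity grid and the basket zone are
$$
\sG_N=\Big\{x\in\bR^N:\max_ix_i-\min_ix_i<L\Big\},\qquad
\sB_N(w)=\Big\{x\in\bR^N:\max_i|x_i-w\cdot x|<\frac L2\Big\}.
$$
The anchor zone $\sA_N=\sB_N((0,\dots,0,1))$ is the basket zone whose entire weight lies on currency $N$. All these sets are contained in $\sG_N$, so they all guarantee $|X_i-X_j|<L$.

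Let $\Gamma$ be one of these zones and $x\in\Gamma$. We call a progressively measurable, locally square-integrable process $u$ \emph{admissible} if, almost surely, $X(t)\in\Gamma$ for all $t\ge0$. Adding up the cost functionals of \cite{NSWX} gives
$$
J_\lambda(x,u)=\bE\bigg[\int_0^\infty e^{-\lambda t}\sum_{i=1}^N\big(u_i(t)+\eta u_i(t)^2\big)\,dt\bigg],\qquad
V_\lambda(x)=\inf_{u\text{ admissible}}J_\lambda(x,u).
$$
The parameter $\eta>0$ measures slippage, and $\lambda>0$ is the discount rate plus the rate at which the planning period ends. We define the \emph{cost index} $K(\Gamma)$ by
\begin{equation}\label{index}
\lim_{\lambda\downarrow0}\lambda V_\lambda(x)=\frac\eta{\gamma^2}\sum_{i=1}^N(b_i-\bar b)^2-\frac N{4\eta}+\frac{\pi^2\eta\sigma^4}{\gamma^2L^2}\,K(\Gamma),
\end{equation}
where $\bar b$ is the average of the $b_i$. Proposition \ref{eigen prop} will show that the limit exists and that $K(\Gamma)$ does not depend on $x,b,\sigma,\gamma,\eta$, or $L$.

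\begin{remark}
The first two terms in \eqref{index} are the same for all designs. The factor in front of $K(\Gamma)$ is the long-run cost that volatility causes in the model of \cite{NSWX}, for one rate with constant trend in a band of width $L$. Thus $K(\Gamma)$ expresses the cost of a design as a number of single pegs.
\end{remark}

The following heuristic suggests what to expect. In the long-run problem, an optimally defended single rate has a stationary density that vanishes quadratically at the barriers. Among $N$ independent copies, the one closest to a given barrier is therefore at distance of order $LN^{-1/3}$. A grid lets the weakest currency use the room left free by the strongest one. Since $N$ pegs cost a multiple of $N/L^2$, this extra room should be worth about $N^{2/3}$ pegs. An anchor currency, on the other hand, must itself be confined to that free room, at a cost of the same order.

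\begin{theorem}\label{main}
In the model \eqref{dynamics}, the following assertions hold.
\begin{enumerate}[\rm(a)]
\item For all $N\ge2$ and all weights $w$, we have $K(\sB_N(w))\ge N-2+\sum_iw_i^2$. For equal weights, $K(\sB_N(w))\le N$.
\item For all $N\ge2$,
\begin{equation}\label{finite N}
N-\tfrac32(2N)^{2/3}\le K(\sG_N)\le\big(1-0.35\,N^{-1/3}\big)^2\big(N+0.19\,N^{2/3}\big).
\end{equation}
Moreover, there is a constant $\kappa_G\in(1/2,12/5)$ such that
$$K(\sG_N)=N-\kappa_GN^{2/3}+o(N^{2/3})\qquad\text{as }N\to\infty.$$
\item There is a constant $\kappa_A\in(1/25,3]$ such that
$$K(\sA_N)=N+\kappa_AN^{2/3}+o(N^{2/3})\qquad\text{as }N\to\infty.$$
\end{enumerate}
\end{theorem}

The theorem rests on two propositions. The first one turns the cost index into an eigenvalue. For an open subset $O$ of a Euclidean space, let
$$\Lambda(O)=\inf\Big\{\int|\nabla\psi|^2:\psi\in C_c^\infty(O),\ \int\psi^2=1\Big\}.$$
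The infimum does not change if we admit all compactly supported Lipschitz functions that vanish outside $O$. Let $\one=(1,\dots,1)$, and let $\Pi$ be the orthogonal projection onto $H=\one^\perp$. Each zone $\Gamma$ is a cylinder in the direction $\one$ over the bounded convex set $D=\Gamma\cap H$. Hence $\Lambda(\Gamma)=\Lambda(D)$ is the principal Dirichlet eigenvalue of $-\Delta$ on $D$. Let $\varphi$ be the positive eigenfunction with maximum one.

\begin{proposition}\label{eigen prop}
Equation \eqref{index} holds with $K(\Gamma)=L^2\Lambda(\Gamma)/\pi^2$. The feedback control
$$u^*(t)=\frac1\gamma\Big(\sigma^2\nabla\log\varphi(\Pi X(t))-\Pi b\Big)-\frac1{2\eta}\one$$
is admissible, and $\lambda J_\lambda(x,u^*)$ has the same limit as $\lambda V_\lambda(x)$.
\end{proposition}

The second proposition identifies the constants. Take two independent systems of standard Brownian motions in $\bR^3$, each started from a Poisson point process with intensity $\pi/2$. Let $R_-(t)$ and $R_+(t)$ be the distances from the origin to the nearest particle of each system. For $a>0$, let $\zeta$ be an independent stationary \emph{taboo process} on $(0,a)$, that is, the stationary diffusion with unit volatility and drift $\frac\pi a\cot(\pi\zeta/a)$. Put
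\begin{align*}
q_G(a,T)&=\bP\big[R_-(t)+R_+(t)>a\text{ for all }t\le T\big],\\
q_A(a,T)&=\bP\big[R_-(t)>\zeta(t)\text{ and }R_+(t)>a-\zeta(t)\text{ for all }t\le T\big].
\end{align*}

\begin{proposition}\label{const prop}
For every $a>0$, the limits $\theta_G(a)=-\lim_{T\to\infty}T^{-1}\log q_G(a,T)$ and $\theta_A(a)=-\lim_{T\to\infty}T^{-1}\log q_A(a,T)$ exist and lie in $[0,2\pi^2a]$. The limits
$$\kappa_G=\lim_{N\to\infty}\frac{N-K(\sG_N)}{N^{2/3}},\qquad\kappa_A=\lim_{N\to\infty}\frac{K(\sA_N)-N}{N^{2/3}}$$
exist as well, and for every $a>0$,
\begin{equation}\label{kappa}
0\le\kappa_G-2\Big(a-\frac{\theta_G(a)}{\pi^2}\Big)\le\frac1{2a^2},\qquad
0\le\kappa_A-2\Big(\frac{\theta_A(a)}{\pi^2}-a\Big)\le\frac1{a^2}.
\end{equation}
\end{proposition}

Sending $a\to\infty$ in \eqref{kappa} determines both constants, but we have no closed form for them. Note also that we let $\lambda\downarrow0$ before $N\to\infty$. We make no claim about large $N$ at a fixed discount rate.

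\section{Numerical examples}

For $N=2$, the sets $D$ are intervals. The grid coincides with the equally weighted basket and has index $1/2$, while the anchor has index $2$.

For $N=3$, the grid and the equally weighted basket give regular hexagons with inradii $L\sqrt{1/2}$ and $L\sqrt{3/8}$. The index of the grid is thus exactly three quarters of that of the basket. The regular hexagon with unit side has principal eigenvalue approximately $7.155$; see \cite{CK}. The two indices are therefore approximately $1.09$ and $1.45$. The ratio $(N-K(\sG_N))/N^{2/3}$ is about $0.94$ for $N=2$ and about $0.92$ for $N=3$.

For larger $N$, parts (a) and (b) of Theorem \ref{main} give the following bounds.
\begin{center}
\begin{tabular}{l|cccc}
$N$&8&12&27&1000\\\hline
grid, upper bound&5.97&9.33&22.41&948.92\\
any basket, lower bound&6.12&10.08&25.03&998.00
\end{tabular}
\end{center}

\section{Proofs}

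\begin{proof}[Proof of Proposition \ref{eigen prop}]
Let $\bar u$ be the average of the $u_i$. The running cost equals
$$\eta|\Pi u|^2+\eta N\Big(\bar u+\frac1{2\eta}\Big)^2-\frac N{4\eta}.$$
The constraint does not involve $\bar u$, so it is optimal to take $\bar u=-1/(2\eta)$. The process $\xi=\Pi X$ must stay in $D$, has drift $m=\Pi b+\gamma\Pi u$, and is driven by $\sigma$ times a standard Brownian motion in $H$. We have $\gamma^2|\Pi u|^2=|m|^2-2m\cdot\Pi b+|\Pi b|^2$. For a control with finite cost, integration by parts gives
$$\bE\int_0^\infty e^{-\lambda t}m(t)\,dt=\lambda\,\bE\int_0^\infty e^{-\lambda t}\xi(t)\,dt-\xi(0),$$
whose norm is at most the diameter of $D$. The cross term therefore does not contribute to \eqref{index}. It remains to show that $\lambda\inf_m\bE\int_0^\infty e^{-\lambda t}|m|^2\,dt\to\sigma^4\Lambda$, where $\Lambda=\Lambda(D)$, and that $m=\sigma^2\nabla\log\varphi(\xi)$ achieves this limit.

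The function $W=-\log\varphi\ge0$ satisfies $\Delta W=|\nabla W|^2+\Lambda$. It tends to $+\infty$ at $\partial D$, because $D$ is convex. Let $\tau$ be a bounded stopping time up to which $\xi$ stays in a compact subset of $D$. By It\^o's formula,
\begin{equation}\label{ito}
\begin{split}
\bE\int_0^\tau e^{-\lambda t}|m|^2\,dt&=\bE\int_0^\tau e^{-\lambda t}\Big(|m+\sigma^2\nabla W(\xi)|^2+\sigma^4\Lambda-2\sigma^2\lambda W(\xi)\Big)\,dt\\
&\qquad+2\sigma^2\Big(W(\xi(0))-\bE\big[e^{-\lambda\tau}W(\xi(\tau))\big]\Big).
\end{split}
\end{equation}
The feedback $m=-\sigma^2\nabla W(\xi)$ is locally Lipschitz, so it defines $\xi$ up to the first time $\tau_\ell$ at which $W(\xi)=\ell$, for every $\ell>W(\xi(0))$. Taking $\tau=\tau_\ell\wedge t$ in \eqref{ito} and letting $t\to\infty$ gives
$$\bE\int_0^{\tau_\ell}e^{-\lambda t}|m|^2\,dt+2\sigma^2\ell\,\bE[e^{-\lambda\tau_\ell}]\le\frac{\sigma^4\Lambda}\lambda+2\sigma^2W(\xi(0)).$$
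As in \cite{LL,NSWX}, it follows that $\tau_\ell\uparrow\infty$ almost surely. This proves admissibility and the upper bound.

For the lower bound, fix $c>1$. The function $W_c(y)=W(y/c)$ is smooth in a neighborhood of $\overline D$. Hence \eqref{ito} holds with $W_c$ and $\Lambda/c^2$ in place of $W$ and $\Lambda$, for every admissible control with finite cost and every deterministic $\tau$. Letting $\tau\to\infty$ yields
$$\bE\int_0^\infty e^{-\lambda t}|m|^2\,dt\ge\frac{\sigma^4\Lambda}{c^2\lambda}-2\sigma^2\sup_DW_c.$$
Now multiply by $\lambda$, let $\lambda\downarrow0$, and then let $c\downarrow1$.
\end{proof}

By scaling, we assume from now on that $L=1$, so that $K=\Lambda/\pi^2$. We prepare the proof of Proposition \ref{const prop} with four lemmas. Let $n\ge2$ and $0<\delta<1$. For $y\in\bR^n$, put
$$g_-(y)=\min_iy_i,\qquad g_+(y)=1-\max_iy_i,\qquad S=g_-+g_+.$$
We treat the following two cases in parallel:
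$$
\begin{array}{lllll}
\text{(G)}&\Gamma=\sG_n,&Q=(0,1)^n,&O=\{y\in Q:S>\delta\},&\beta=1/2;\\[2pt]
\text{(A)}&\Gamma=\sA_{n+1},&Q=(0,1)^n\times(0,\delta),&O=\{(y,z)\in Q:g_->z,\ g_+>\delta-z\},&\beta=1.
\end{array}
$$
The first lemma replaces the cylinder $\Gamma$ by the subset $O$ of the box $Q$.

\begin{lemma}\label{local}
We have $\Lambda(O)-\beta\pi^2/\delta^2\le(1-\delta)^{-2}\Lambda(\Gamma)\le\Lambda(O)$.
\end{lemma}

\begin{proof}
The middle term is $\Lambda((1-\delta)\Gamma)$. In case (G), $O\subset(1-\delta)\Gamma$. In case (A), this inclusion holds after shifting $z$ by $(1-\delta)/2$. This gives the second inequality.

For the first one, we use a continuous version of IMS localization. Let $\psi\in C_c^\infty((1-\delta)\Gamma)$ with $\int\psi^2=1$. Put $c(x)=(\max_ix_i+\min_ix_i)/2$ in case (G) and $c(x)=x_{n+1}$ in case (A), so that $|\nabla c|^2=\beta$ almost everywhere. Let $\chi(r)=\sqrt{2/\delta}\cos(\pi r/\delta)$ for $|r|<\delta/2$ and $\chi(r)=0$ otherwise, and set $\psi_s(x)=\psi(x)\chi(c(x)-s)$. Since $\int\chi^2=1$, $\int\chi\chi'=0$, and $\int(\chi')^2=\pi^2/\delta^2$,
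$$\iint\psi_s^2\,dx\,ds=1,\qquad\iint|\nabla\psi_s|^2\,dx\,ds=\int|\nabla\psi|^2+\frac{\beta\pi^2}{\delta^2}.$$
In the shifted coordinates $y_i=x_i-s+1/2$ and, in case (A), $z=x_{n+1}-s+\delta/2$, the function $\psi_s$ vanishes outside $O$. The second double integral is therefore at least $\Lambda(O)$.
\end{proof}

Let $\Phi$ be the positive principal eigenfunction of $Q$ with $\int\Phi^2=1$; it is a product of sines. Put
$$\nu=\Phi^2\,dx,\qquad\mu=\Lambda(O)-\Lambda(Q)\ge0.$$
For Lipschitz functions $f$ on $Q$, integration by parts gives
\begin{equation}\label{ground}
\int|\nabla(f\Phi)|^2=\Lambda(Q)\int f^2\,d\nu+\int|\nabla f|^2\,d\nu.
\end{equation}

Let $Y_1,Y_2,\dots$ be independent stationary taboo processes on $(0,1)$, which we call particles. Let $Z$ be an independent stationary taboo process on $(0,\delta)$. We say that the system \emph{survives} on a time interval if $(Y_1,\dots,Y_n)$ in case (G), or $(Y_1,\dots,Y_n,Z)$ in case (A), stays in $O$ throughout that interval. This vector process is the Doob transform by $\Phi$ of Brownian motion killed on leaving $Q$. Thus its law on $[0,t]$ has the density
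\begin{equation}\label{density}
e^{t\Lambda(Q)/2}\,\Phi(\omega(0))\,\Phi(\omega(t))\,1_{\{\omega([0,t])\subset Q\}}
\end{equation}
with respect to the Wiener measure $\mathbb W$ whose initial distribution is Lebesgue measure. Let $p(t)$ be the probability of survival on $[0,t]$. Let $v(t)$ be the probability that $Y_1$ visits the \emph{layer} $(0,\delta]\cup[1-\delta,1)$ during $[0,t]$.

\begin{lemma}\label{spectral}
For all $t\ge0$,
$$\frac{\mu t}2\le-\log p(t)\le\mu\Big(\frac t2+\frac1{\pi^2}\Big).$$
If $\delta<1/2$, then also $v(t)\ge1-e^{-2\pi^2\delta t}$.
\end{lemma}

\begin{proof}
By \eqref{density}, $p(t)=e^{t\Lambda(Q)/2}\langle\Phi,e^{t\Delta_O/2}\Phi\rangle_{L^2(O)}$, where $\Delta_O$ is the Dirichlet Laplacian on $O$. Write its normalized positive principal eigenfunction as $f\Phi$, with $f=0$ outside $O$. The spectral theorem gives
$$e^{-\mu t/2}\Big(\int f\,d\nu\Big)^2\le p(t)\le e^{-\mu t/2}.$$
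By the Bakry--\'Emery criterion \cite{BE}, a probability measure $e^{-U}dx$ on a convex domain with $\nabla^2U\ge\rho I$, $\rho>0$, satisfies $\int f^2\log f^2\,e^{-U}\le\frac2\rho\int|\nabla f|^2e^{-U}$ whenever $\int f^2e^{-U}=1$. For $\nu$ we may take $\rho=2\pi^2$, because $(-\log\sin^2\pi y)''=2\pi^2/\sin^2\pi y$ and $\delta<1$. Using \eqref{ground} and approximating $f\Phi$ in $H_0^1(O)$ by test functions, we obtain $\int f^2\log f^2\,d\nu\le\mu/\pi^2$. Jensen's inequality for the probability measure $f^2\,d\nu$ now yields
$$\int f\,d\nu\ge\exp\Big(-\int f^2\log f\,d\nu\Big)\ge e^{-\mu/(2\pi^2)}.$$
This proves the first assertion. The same spectral upper bound, for one particle and the interval $(\delta,1-\delta)$, gives $1-v(t)\le\exp\big(-\frac{\pi^2t}2((1-2\delta)^{-2}-1)\big)\le e^{-2\pi^2\delta t}$.
\end{proof}

In the next two lemmas we fix $a>0$, set
$$\eps=n^{-1/3},\qquad\delta=a\eps,$$
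and let $n\to\infty$. We write $q(T)$ for $q_G(a,T)$ or $q_A(a,T)$, according to the case. Let $\widetilde p(t)$ be the survival probability when the number of particles is an independent Poisson variable with mean $n$, with $\delta$ unchanged. An empty system always survives.

We will use two properties of survival. First, it is preserved when particles are deleted. Second, its defining inequalities do not change if $g_\pm$ is replaced by $g_\pm\wedge\delta$. Survival on a time interval therefore depends only on $Z$ and on the particles that visit the layer during that interval.

Finally, let $M(T)$ be $\pi$ times the expected volume of the Wiener sausage of radius $a$ in $\bR^3$ up to time $T$. This is the expected number of particles, in the two limiting systems together, that come within distance $a$ of the origin by time $T$. The expected volume is finite and asymptotic to $2\pi aT$; see Spitzer \cite{Spitzer}. Hence
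\begin{equation}\label{sausage}
q(T)\ge e^{-M(T)},\qquad\lim_{T\to\infty}\frac{M(T)}T=2\pi^2a.
\end{equation}

\begin{lemma}\label{edge}
For fixed $T>0$, we have $p(\eps^2T)\to q(T)$, $\widetilde p(\eps^2T)\to q(T)$, and $nv(\eps^2T)\to M(T)$.
\end{lemma}

\begin{proof}
Consider the point process of those rescaled paths $\omega(t)=Y_i(\eps^2t)/\eps$, $0\le t\le T$, for which $\min\omega\le a$. By \eqref{density} for one particle, Brownian scaling, and $n\eps=\eps^{-2}$, its mean measure has the $\mathbb W$-density
$$2\eps^{-2}\sin(\pi\eps\omega(0))\sin(\pi\eps\omega(T))\,e^{\pi^2\eps^2T/2}\,1_{\{0<\min\omega\le a,\ \max\omega<1/\eps\}}.$$
This converges pointwise to
\begin{equation}\label{bessel}
2\pi^2\omega(0)\omega(T)\,1_{\{0<\min\omega\le a\}}
\end{equation}
and is bounded by a constant multiple of that limit. The three-dimensional Bessel process started at $r$ has density $(\omega(T)/r)1_{\{\min\omega>0\}}$ with respect to Brownian motion started at $r$. Moreover, $2\pi^2r^2\,dr$ is the radial image of $\pi/2$ times Lebesgue measure on $\bR^3$. So \eqref{bessel} is the intensity of the radial paths of those particles of one limiting system that come within distance $a$ of the origin. Its total mass is $M(T)/2<\infty$.

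By dominated convergence, the mean measures converge in total variation, and the expected number of these paths with $\max\omega\ge1/\eps-a$ tends to zero. The same holds for $1-Y_i$. Hence the expected number of particles that visit both halves of the layer tends to zero, and $nv(\eps^2T)\to M(T)$.

For a Poisson number of particles, it follows that the point processes at the two edges converge jointly, in total variation, to independent Poisson processes with intensity \eqref{bessel}. With exactly $n$ particles, the number of visitors to the layer is binomial instead of Poisson, and the conditional law of their paths given that number is the same. This changes the law by at most $nv(\eps^2T)^2\to0$ in total variation. The process $Z(\eps^2\cdot)/\eps$ has exactly the law of $\zeta$. Survival is a measurable function of this process and of the two point processes, and this function does not depend on $n$. The assertion follows.
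\end{proof}

Lemma \ref{edge} concerns times of order $n^{-2/3}$, whereas Lemma \ref{spectral} determines $\mu$ only from times much larger than one. The next lemma connects the two scales.

\begin{lemma}\label{rate}
The limit $\theta=-\lim_{T\to\infty}T^{-1}\log q(T)$ exists in $[0,2\pi^2a]$, and $\eps^2\mu\to2\theta$.
\end{lemma}

\begin{proof}
Lemmas \ref{spectral} and \ref{edge} give, for every $T>0$,
\begin{equation}\label{upper}
\limsup_{n\to\infty}\frac{\eps^2\mu}2\le-\frac{\log q(T)}T.
\end{equation}

For the converse, fix $T>1$, put $h=\eps^2T$, and consider the intervals $I_j=[(j-1)h,jh]$, $j=1,\dots,k$. We work with a Poisson number of particles, so that their paths form a Poisson process. Let $E_j$ be the set of paths that visit the layer during $I_j$, and let $E_j'=E_j\setminus\bigcup_{l<j}E_l$. Let $\Sigma_j$ be the event that the system consisting only of the particles in $E_j'$ survives on $I_j$. Survival on $[0,kh]$ implies all the events $\Sigma_j$. The sets $E_j'$ are disjoint, so these events are conditionally independent given $Z$. Thus
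$$\widetilde p(kh)\le\bE\bigg[\prod_{j=1}^k\bP[\Sigma_j\mid Z]\bigg].$$

Let $F_j$ be the conditional probability, given $Z$, that the full system survives on $I_j$. The full system does so if $\Sigma_j$ occurs and no particle lies in $E_j\setminus E_j'$. Hence
$$F_j\ge\bP[\Sigma_j\mid Z]\exp\big(-n\bP[Y_1\in E_j\setminus E_j']\big).$$
By stationarity, $\sum_j\bP[Y_1\in E_j\setminus E_j']=kv(h)-v(kh)$. Consequently,
\begin{equation}\label{blocks}
\widetilde p(kh)\le e^{nkv(h)-nv(kh)}\,\bE\bigg[\prod_{j=1}^kF_j\bigg].
\end{equation}

Next we decouple the factors $F_j$. By the sine expansion and $|\sin lx|\le l|\sin x|$, the transition density of $Z$ over time $\eps^2$, relative to its stationary law, is at most
$$C=\sum_{l\ge1}l^2e^{-(l^2-1)\pi^2/(2a^2)},$$
which depends only on $a$. The variable $F_j$ depends only on the restriction of $Z$ to $I_j$. It is bounded by the conditional probability of survival on $[(j-1)h+\eps^2,jh]$, which depends only on $Z$ on that shorter interval and has mean $\widetilde p(h-\eps^2)$. The Markov property therefore gives
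$$\bE\big[F_j\mid Z(s),\,s\le(j-1)h\big]\le C\,\widetilde p(h-\eps^2),$$
so the expectation in \eqref{blocks} is at most $(C\,\widetilde p(h-\eps^2))^k$.

A Poisson variable with mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$, so $p\le e\sqrt n\,\widetilde p$. Combining these estimates with Lemma \ref{spectral}, we get for large $n$
$$\mu\Big(\frac{kh}2+\frac1{\pi^2}\Big)\ge k\big(-\log\widetilde p(h-\eps^2)-\log C-nv(h)\big)+n\big(1-e^{-2\pi^2a\eps kh}\big)-\log(e\sqrt n).$$
Fix $t>0$ and take $k=\lfloor t/h\rfloor$, so that $kh\to t$ and $k\eps^2\to t/T$. Multiplying by $\eps^2$ and using Lemma \ref{edge} yields
$$\Big(\frac t2+\frac1{\pi^2}\Big)\liminf_{n\to\infty}\eps^2\mu\ge\frac tT\big(-\log q(T-1)-\log C-M(T)\big)+2\pi^2at.$$
Now divide by $t$, let $t\to\infty$, and then let $T\to\infty$. By \eqref{sausage}, the terms $M(T)/T$ and $2\pi^2a$ cancel in the limit, and so
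$$\liminf_{n\to\infty}\frac{\eps^2\mu}2\ge\limsup_{T\to\infty}\Big(-\frac{\log q(T)}T\Big).$$
Together with \eqref{upper} and \eqref{sausage}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{const prop}]
The assertions on $\theta_G$ and $\theta_A$ are contained in Lemma \ref{rate}. We have $\Lambda(Q)=\pi^2n$ in case (G) and $\Lambda(Q)=\pi^2(n+\delta^{-2})$ in case (A). With $\delta=an^{-1/3}$, Lemma \ref{rate} thus gives
$$\frac{(1-\delta)^2\Lambda(O)/\pi^2-n}{n^{2/3}}\longrightarrow
\begin{cases}2\theta_G(a)/\pi^2-2a&\text{in case (G)},\\ 2\theta_A(a)/\pi^2-2a+a^{-2}&\text{in case (A)}.\end{cases}$$
Call this limit $\ell(a)$. By Lemma \ref{local}, the lower and upper limits of $(K(\Gamma)-n)/n^{2/3}$ both lie in $[\ell(a)-\beta/a^2,\ell(a)]$. This sequence does not depend on $a$, and $a$ can be arbitrarily large. So the sequence converges, and \eqref{kappa} follows.
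\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) We use the vector field form of Barta's argument. On $\sB_N(w)$, define $F$ by $F_i(x)=\pi(1-w_i)\tan(\pi(x_i-w\cdot x))$. Then
$$\operatorname{div}F-|F|^2=\pi^2\sum_i(1-w_i)^2=\pi^2\Big(N-2+\sum_iw_i^2\Big).$$
For every test function $\psi$, we have $0\le\int|\nabla\psi+\psi F|^2=\int|\nabla\psi|^2-\int(\operatorname{div}F-|F|^2)\psi^2$. This gives the lower bound.

For equal weights, consider the slices $D_s=\{y\in H:y+s\one\in(-\frac12,\frac12)^N\}$ of the unit cube. Then $D=D_0$, $D_{-s}=-D_s$, and $\frac12(D_s+D_{-s})\subset D_0$. Brascamp and Lieb \cite[Section 6]{BL} proved that $\Lambda(\frac12(U+U'))\le\frac12(\Lambda(U)+\Lambda(U'))$ for nonempty bounded open convex sets $U,U'$. Hence $\Lambda(D_0)\le\Lambda(D_s)$ whenever $D_s\ne\emptyset$. Integrating over the slices shows that the eigenvalue $\pi^2N$ of the cube is at least $\Lambda(D_0)$.

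\medskip
(b) We work in case (G) with $n=N$. Lemma \ref{local} and $\Lambda(O)\ge\pi^2N$ give
$$K(\sG_N)\ge(1-\delta)^2\Big(N-\frac1{2\delta^2}\Big)\ge N-2N\delta-\frac1{2\delta^2}.$$
The choice $\delta=(2N)^{-1/3}$ yields the lower bound in \eqref{finite N}.

For the upper bound, we insert $f=(1-(\delta/S)^4)^+$ into \eqref{ground}. Under $\nu$, the coordinates are independent with density $2\sin^2\pi y$. The joint density of $(g_-,g_+)$ at $(r,r')$ is therefore at most $N^2(2\pi^2)^2r^2r'^2$. It follows that the density of $S$ at $s$ is at most
$$\frac{2\pi^4}{15}N^2s^5=\frac{6s^5}{s_0^6},\qquad\text{where }s_0=\Big(\frac{45}{\pi^4N^2}\Big)^{1/6}.$$
In particular, $\nu(S\le s)\le\min\{1,(s/s_0)^6\}$, and so $\int S^{-4}\,d\nu\le3s_0^{-4}$. Since $|\nabla S|^2=2$ almost everywhere,
$$\int|\nabla f|^2\,d\nu\le32\delta^8\int_\delta^\infty s^{-10}\,\frac{6s^5}{s_0^6}\,ds=\frac{48\delta^4}{s_0^6},\qquad\int f\,d\nu\ge1-\frac{3\delta^4}{s_0^4}.$$
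For $\delta=0.35\,N^{-1/3}$, we have $48\delta^4/s_0^6\le1.56\,N^{2/3}$ and $3\delta^4/s_0^4\le0.076$. As $f\Phi$ vanishes outside $O$ and $\int f^2\,d\nu\ge(\int f\,d\nu)^2$, we obtain
$$\mu\le\frac{1.56}{0.924^2}\,N^{2/3}\le0.19\,\pi^2N^{2/3}.$$
By Lemma \ref{local}, $K(\sG_N)\le(1-\delta)^2(N+\mu/\pi^2)$, which completes the proof of \eqref{finite N}. The limit $\kappa_G$ exists by Proposition \ref{const prop}, and \eqref{finite N} gives $0.51\le\kappa_G\le\frac32\,2^{2/3}<\frac{12}5$.

\medskip
(c) The limit $\kappa_A$ exists by Proposition \ref{const prop}. Taking $a=1$ in \eqref{kappa} and using $\theta_A(1)\le2\pi^2$ gives $\kappa_A\le3$.

For the lower bound, let $n\ge2$ and $\psi\in C_c^\infty(\sA_{n+1})$, and write $x=(y,x_{n+1})$. For fixed $y$, the anchor coordinate $x_{n+1}$ ranges over an interval of length $S(y)$. Therefore
$$\int(\partial_{n+1}\psi)^2\ge\pi^2\int\frac{\psi^2}{S^2}.$$
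For $0<s<1$, define $\alpha(y)=\frac\pi2\min\{1,\log^+(S(y)/s)\}$ on $\{S>0\}$, and put $\psi_1=\psi\cos\alpha$ and $\psi_2=\psi\sin\alpha$. Then $\psi_1^2+\psi_2^2=\psi^2$ and
$$|\nabla_y\psi_1|^2+|\nabla_y\psi_2|^2=|\nabla_y\psi|^2+|\nabla\alpha|^2\psi^2,\qquad|\nabla\alpha|^2\le\frac{\pi^2}{2S^2}.$$
Hence
$$\int|\nabla\psi|^2\ge\int|\nabla_y\psi_1|^2+\frac{\pi^2}2\int\frac{\psi_1^2}{S^2}+\int|\nabla_y\psi_2|^2.$$
For fixed $x_{n+1}$, the function $\psi_1$ vanishes outside a unit cube and wherever $S\ge es$, while $\psi_2$ vanishes outside $\{S>s\}=(1-s)\sG_n$. It follows that
$$K(\sA_{n+1})\ge\min\Big\{n+\frac1{2e^2s^2},\ \frac{K(\sG_n)}{(1-s)^2}\Big\}.$$
Taking $s=\frac54n^{-1/3}$ and using part (b), we conclude that
$$\kappa_A\ge\min\Big\{\frac8{25e^2},\ \frac52-\kappa_G\Big\}>\frac1{25}.$$
This completes the proof.
\end{proof}

\end{document}
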